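\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\DeclareMathOperator{\des}{des}
\DeclareMathOperator{\Pin}{Pin}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Arg}{Arg}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\begin{center}
{\bf\large Real Zeros along Every Line for\\[3pt]
Peaks and Double Descents of Permutations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
We study the number $Q_n(i,j)$ of permutations of $[n]=\{1,2,\ldots,n\}$ with $i$ peaks and $j$ double descents. Carlitz and Scoville found the generating function of these numbers, and Fu showed that they are generated by a context-free grammar. For peaks alone, Warren and Seneta proved real-rootedness, and Alexandersson recently proved stability of the refinement by peak values. We ask whether these properties survive when the number of descents is prescribed. We prove that the entries of the array $Q_n(i,j)$ along every line of $\ZZ^2$ form a real-rooted polynomial. We also prove that the pinnacle set of a random permutation with a given number of descents is strongly Rayleigh. Both results come from one stable polynomial, which is obtained from a refinement of Fu's grammar and which also yields the theorems of Warren--Seneta and Alexandersson. For exterior peaks, both statements fail with ordinary descents and hold with descents of type $B$.

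\section{Introduction}

Our aim is to show that the joint distribution of peaks and double descents of permutations is real-rooted in every direction. Let $\pi=\pi_1\pi_2\cdots\pi_n$ be a permutation of $[n]$, and put $\pi_0=\pi_{n+1}=0$. For $1\le i\le n$, the letter $\pi_i$ is a {\it peak} if $\pi_{i-1}<\pi_i>\pi_{i+1}$, a {\it valley} if $\pi_{i-1}>\pi_i<\pi_{i+1}$, a {\it double descent} if $\pi_{i-1}>\pi_i>\pi_{i+1}$, and a {\it double rise} if $\pi_{i-1}<\pi_i<\pi_{i+1}$. The peaks $\pi_i$ with $1<i<n$ form the {\it pinnacle set} $\Pin(\pi)$, see \cite{DNPT}. By complementation, the number of peaks has the same distribution as $|\Pin(\pi)|+1$.

\begin{thm}[Warren and Seneta \cite{WS}]\label{thm:WS}
The polynomial $\sum_\pi t^{|\Pin(\pi)|}$, summed over the permutations of $[n]$, is real-rooted.
\end{thm}

Let $\HH$ be the open upper half-plane. A polynomial is {\it stable} if it does not vanish when all its variables lie in $\HH$. By convention, the zero polynomial is both stable and real-rooted. For a set $S$ of positive integers, write $a^S=\prod_{v\in S}a_v$. The following refinement of Theorem \ref{thm:WS} was conjectured by Alexandersson and Nabawanda \cite{AN}.

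\begin{thm}[Alexandersson {\cite[Theorem 6.3]{Al}}]\label{thm:Al}
The polynomial $\sum_\pi a^{\Pin(\pi)}$, summed over the permutations of $[n]$, is stable.
\end{thm}

Now let $Q_n(i,j)$ be the number of permutations of $[n]$ with $i$ peaks and $j$ double descents, where $i,j\in\ZZ$. Such a permutation has $\des(\pi)=i+j-1$ descents, so this array also records the joint distribution of peaks and descents. Its generating function is due to Carlitz and Scoville \cite{CS}. Fu \cite{Fu} introduced the grammar
\begin{equation}\label{eq:G}
G\colon\ x\to xy,\quad y\to xz,\quad z\to zw,\quad w\to xz,
\end{equation}
whose formal derivative $D$ satisfies
\[
D^n(y)=\sum_{i,j}Q_n(i,j)\,x^iy^jz^iw^{n+1-2i-j}\qquad(n\ge1).
\]

Theorems \ref{thm:WS} and \ref{thm:Al} concern sums over all permutations. Do they remain true when the number of descents is fixed? More generally, along which lines is the array $Q_n(i,j)$ real-rooted? We have not found these questions in the literature. The answer to the second is that every line works.

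\begin{thm}\label{thm:lines}
Let $n\ge1$, and let $i,j,p,q$ be integers with $(p,q)\neq(0,0)$. Then the Laurent polynomial
\[
\sum_{r\in\ZZ}Q_n(i+pr,\,j+qr)\,t^r
\]
is real-rooted. In particular, its coefficients are log-concave and unimodal.
\end{thm}

For example, the numbers $Q_7(i,j)$ are
\[
\begin{array}{c|rrrrrrr}
i\backslash j&0&1&2&3&4&5&6\\ \hline
1&1&6&15&20&15&6&1\\
2&114&456&684&456&114\\
3&720&1440&720\\
4&272
\end{array}
\]
The permutations with three descents lie on the line $i+j=4$. They give the polynomial $20+684t+1440t^2+272t^3$, whose zeros are approximately $-0.03$, $-0.49$ and $-4.77$.

The next theorem answers the first question, which is the case $c=0$.

\begin{thm}\label{thm:stable}
For $n\ge1$ and all integers $c$ and $d$, the polynomial
\[
\sum_{\des(\pi)+c\,|\Pin(\pi)|=d}a^{\Pin(\pi)},
\]
summed over permutations of $[n]$, is stable.
\end{thm}

A random set with a stable generating polynomial is called {\it strongly Rayleigh}, and such a set is negatively associated \cite{BBL}. Thus, in a uniformly random permutation with $d$ descents, the events $v\in\Pin(\pi)$ are negatively associated, and the number of peaks is distributed as a sum of independent Bernoulli variables.

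Let us explain where the difficulty lies. It is classical, see Foata and Strehl \cite{FS}, that
\begin{equation}\label{eq:FS}
Q_n(i,j)=Q_n(i,0)\binom{j+k}{j},\qquad k=n+1-2i-j,
\end{equation}
for $j,k\ge0$. Hence the line $j=0$ is Theorem \ref{thm:WS} up to scaling. Lines in Pascal's triangle were studied by Su and Wang \cite{SW} and by Yu \cite{Yu}. When $j$ and $k$ move in opposite directions, Yu proved that the binomial coefficients form a real-rooted polynomial, and these lines of $Q_n(i,j)$ can be handled by Hadamard products. When $j$ and $k$ move in the same direction, as they do for a fixed number of descents, the binomial factor need not even be log-concave. In the example it is $20,6,2,1$. On such lines, \eqref{eq:FS} and the real-rootedness of the first column do not suffice: the real-rooted column $1,2,1$ with the factors $6,2,1$ would give $6+4t+t^2$. We shall prove a property of the peak polynomials that is stronger than Theorem \ref{thm:Al} and that does suffice, see Theorem \ref{thm:hat}.

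The grammar $G$ also generates the {\it exterior peaks}, that is, the peaks $\pi_i$ with $i<n$. Let $\Ext(\pi)$ be the set of these letters. The literal analogues of Theorems \ref{thm:lines} and \ref{thm:stable} for exterior peaks are false, but they become true for signed permutations. For a signed permutation $\sigma=\sigma_1\cdots\sigma_n$ of $[n]$, put $\sigma_0=0$, let $\des_B(\sigma)$ be the number of $i\in[n]$ with $\sigma_{i-1}>\sigma_i$, and let $\Ext(\sigma)=\Ext(|\sigma_1|\cdots|\sigma_n|)$.

\begin{thm}\label{thm:B}
Theorem \ref{thm:lines} holds with $Q_n(i,j)$ replaced by the number of signed permutations of $[n]$ with $|\Ext(\sigma)|=i$ and $\des_B(\sigma)=i+j$. Theorem \ref{thm:stable} holds for signed permutations of $[n]$, with $\des_B$ and $\Ext$ in place of $\des$ and $\Pin$.
\end{thm}

In Section \ref{sec:grammar}, we refine the grammar $G$ so that it records the values of the peaks. In Section \ref{sec:stable}, we show that a factorial transform of the resulting polynomials is stable. In Section \ref{sec:zeros}, we deduce Theorems \ref{thm:lines}, \ref{thm:stable} and \ref{thm:B} by means of multiplier sequences, and we give the counterexamples for exterior peaks.

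\section{A Grammatical Labeling by Peak Values}\label{sec:grammar}

In this section, we derive the recurrences on which the proofs rest. A {\it context-free grammar} in the sense of Chen \cite{Chen} assigns a polynomial to each variable. Its {\it formal derivative} is the derivation that extends this assignment. For the grammar \eqref{eq:G}, we have
\[
D(xz)=xz(y+w),\qquad D(y)=D(w)=xz.
\]
We replace the product $xz$, which marks a peak, by a variable $a_v$ that remembers the value $v$ of the peak. Indexing variables in this way in order to prove stability is a device of Haglund and Visontai \cite{HV} and, for grammars, of Chen, Hao and Yang \cite{CHY}. We obtain the grammars
\[
G_n\colon\ a_v\to a_n(y+w)\quad(1\le v<n),\qquad y\to a_n,\qquad w\to a_n,
\]
whose formal derivatives are
\[
D_n=a_n\bigl((y+w)\nabla+\partial_y+\partial_w\bigr),\qquad\text{where }\nabla=\sum_{v<n}\partial_{a_v}.
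\]

We allow each of the boundary values $\pi_0$ and $\pi_{n+1}$ to be $0$ or $\infty$, and we define the four types of letters by the same inequalities as before. Label a peak $v$ by $a_v$, a double descent by $y$, a double rise by $w$, and a valley by $1$. The weight of $\pi$ is the product of its labels. For example, with both boundary values equal to $0$, the permutation $5246317$ is labeled
\[
\begin{array}{ccccccccc}
0&5&2&4&6&3&1&7&0\\
&a_5&1&w&a_6&y&1&a_7&
\end{array}
\]
Let $\cQ_n$, $\cK_n$ and $\cP_n$ be the total weights of the permutations of $[n]$ when $(\pi_0,\pi_{n+1})$ equals $(0,0)$, $(\infty,\infty)$ and $(0,\infty)$, respectively. Thus $\cQ_1=a_1$, $\cK_1=1$ and $\cP_1=w$.

In $\cK_n$, the peaks are the elements of $\Pin(\pi)$, and in $\cP_n$ they are the elements of $\Ext(\pi)$. In both cases $\des(\pi)$ is the number of peaks plus the exponent of $y$. When every $a_v$ is set to $xz$, the polynomials $\cQ_n$ and $z\cP_n$ become the polynomials $D^n(y)$ and $D^n(z)$ of \cite{Fu}.

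\begin{thm}\label{thm:rec}
For $n\ge2$,
\[
\cQ_n=D_n\cQ_{n-1},\qquad
\cK_n=(y+w+D_n)\cK_{n-1},\qquad
\cP_n=(w+D_n)\cP_{n-1}.
\]
\end{thm}

\begin{proof}
As in \cite{Fu}, insert $n$ into one of the $n$ gaps of a permutation of $[n-1]$ bordered by its boundary values. The letter at the smaller end of the gap keeps its type. We distinguish three cases according to the larger end, which cannot be a valley.

\smallskip\noindent
Case 1: The larger end is a peak $v$. Each peak is the larger end of two gaps. The letter $n$ becomes a peak. The letter $v$ becomes a double descent if $n$ is placed on its left, and a double rise if $n$ is placed on its right. This is the rule $a_v\to a_n(y+w)$.

\smallskip\noindent
Case 2: The larger end is a double descent or a double rise. Such a letter is the larger end of exactly one gap. It becomes a valley, and $n$ becomes a peak. These are the rules $y\to a_n$ and $w\to a_n$.

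\smallskip\noindent
Case 3: The larger end is a boundary value $\infty$. No old label changes. The letter $n$ becomes a double descent at the left boundary and a double rise at the right boundary. The weight is multiplied by $y$ or by $w$, respectively.

\smallskip
Cases 1 and 2 together give $D_n$, and Case 3 gives the remaining terms.
\end{proof}

Put $s=y+w$. Since $y$ and $w$ have the same substitution rule, $D_n$ maps polynomials in $a_1,\ldots,a_{n-1},s$ to polynomials in $a_1,\ldots,a_n,s$. Define
\begin{equation}\label{eq:E}
E_{n,\alpha}=\alpha s+a_n(s\nabla+2\partial_s).
\end{equation}
By Theorem \ref{thm:rec}, the polynomials $\cQ_n$ and $\cK_n$ depend on $y$ and $w$ only through $s$, and
\begin{equation}\label{eq:QK}
\cQ_n=E_{n,0}\,\cQ_{n-1},\qquad \cK_n=E_{n,1}\,\cK_{n-1}.
\end{equation}
For instance,
\begin{align*}
\cK_2&=s,\qquad \cK_3=s^2+2a_3,\qquad \cK_4=s^3+(2a_3+6a_4)s,\\
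\cK_5&=s^4+(2a_3+6a_4+14a_5)s^2+4a_3a_5+12a_4a_5.
\end{align*}

Signed permutations correspond to $\alpha=1/2$. Let
\[
\cB_n=\sum_\sigma a^{\Ext(\sigma)}\,y^{\des_B(\sigma)-|\Ext(\sigma)|}\,w^{n-\des_B(\sigma)-|\Ext(\sigma)|},
\]
where $\sigma$ ranges over the signed permutations of $[n]$. The relation between exterior peaks and descents of type $B$ used below is due to Petersen \cite{Pe}.

\begin{thm}\label{thm:recB}
We have $\cB_1=s$, and $\cB_n=2E_{n,1/2}\,\cB_{n-1}$ for $n\ge2$.
\end{thm}

\begin{proof}
Fix $\pi=|\sigma_1|\cdots|\sigma_n|$, with boundary values $(0,\infty)$. If it has $i$ peaks, then it has $i$ valleys. Whether $\sigma_{l-1}>\sigma_l$ is decided by the sign of the entry of larger absolute value. Hence a peak produces exactly one descent for either sign, and a valley produces none. Each of the other $n-2i$ letters produces one descent for one of its signs and none for the other. The signings of $\pi$ therefore contribute $4^ia^{\Ext(\pi)}s^{n-2i}$, so that
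\[
\cB_n=2^n\,\cP_n\big|_{y=w=s/2}.
\]
This substitution turns $\partial_y+\partial_w$ into $2\partial_s$, and hence $w+D_n$ into $E_{n,1/2}$.
\end{proof}

Each of $\cQ_n$, $\cK_n$ and $\cB_n$ is thus of the form
\begin{equation}\label{eq:form}
F=\sum_{S\subseteq[n],\ 2|S|\le m}\gamma(S)\,a^Ss^{m-2|S|},\qquad\gamma(S)\ge0,
\end{equation}
with $m=n+1$, $m=n-1$ and $m=n$, respectively.

\section{The Stable Polynomials}\label{sec:stable}

In this section, we prove the stability statement from which our other results follow. For a polynomial $F$ in the variables $a_v$ and $s$, let $\widehat F$ be obtained by the linear replacement
\[
s^l\ \longmapsto\ \frac{l!}{\lfloor l/2\rfloor!}\,u^{\lfloor l/2\rfloor},
\]
where $u$ is a new variable. The factor $l!$ absorbs the numerator of the binomial coefficient in \eqref{eq:FS}.

\begin{thm}\label{thm:hat}
For $n\ge1$, the polynomials $\widehat{\cQ}_n$, $\widehat{\cK}_n$ and $\widehat{\cB}_n$ are stable in $a_1,\ldots,a_n,u$.
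\end{thm}

For example,
\[
\widehat{\cK}_5=12u^2+(4a_3+12a_4+28a_5)u+4a_3a_5+12a_4a_5.
\]
The denominator $\lfloor l/2\rfloor!$ cannot be dropped. Without it, $\cK_7$ would give $720+2736t+1440t^2+272t^3$ at $u=1$ and $a_v=t$. This violates Newton's inequalities, because $1440^2<3\cdot2736\cdot272$.

We use two standard facts. First, if $f\ne0$ is stable and $\partial$ is any one of its partial derivatives, then
\begin{equation}\label{eq:logder}
\im\frac{\partial f}{f}\le0\quad\text{when all variables lie in }\HH,
\end{equation}
as one sees by factoring $f$ in the variable concerned. Second, by Hurwitz's theorem, a limit of stable polynomials of bounded degree is stable. In particular, stability is preserved when a variable is given a real value.

\begin{lem}\label{lem:step}
Let $F$ be a polynomial in $a_1,\ldots,a_{n-1},s$ that is even or odd in $s$, and let $\alpha\ge0$. If $\widehat F$ is stable, then so is $\widehat{E_{n,\alpha}F}$.
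\end{lem}

\begin{proof}
We may assume that $F\ne0$. Put $L=\widehat F$, and with one more variable $\xi$ let
\[
\Lambda=\widehat{sF}+2\xi\,\widehat{\partial_sF}.
\]
We first show that $\Lambda$ does not vanish when all variables lie in $\HH$.

Suppose that $F$ is odd in $s$. The transforms of $s^{2h+1}$, $s\cdot s^{2h+1}$ and $\partial_ss^{2h+1}$ are
\[
\frac{(2h+1)!}{h!}u^h,\qquad 2\,\frac{(2h+1)!}{h!}u^{h+1},\qquad\frac{(2h+1)!}{h!}u^h.
\]
Hence $\widehat{sF}=2uL$ and $\widehat{\partial_sF}=L$, so that $\Lambda=2(u+\xi)L$ does not vanish.

Suppose that $F$ is even in $s$. The transforms of $s^{2h}$, $s\cdot s^{2h}$ and $\partial_ss^{2h}$ are
\[
\frac{(2h)!}{h!}u^h,\qquad(2h+1)\frac{(2h)!}{h!}u^h,\qquad h\,\frac{(2h)!}{h!}u^{h-1}.
\]
Hence $\widehat{sF}=L+2u\,\partial_uL$ and $\widehat{\partial_sF}=\partial_uL$, so that
\[
\Lambda=2(u+\xi)L\cdot\left(\frac1{2(u+\xi)}+\frac{\partial_uL}{L}\right).
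\]
By \eqref{eq:logder}, the last factor has negative imaginary part, and again $\Lambda$ does not vanish.

Now let $\alpha>0$. In the identity
\[
\alpha\Lambda+a_n(\nabla+\partial_\xi)\Lambda
=a_n\Lambda\cdot\left(\frac{\alpha}{a_n}+\frac{\nabla\Lambda+\partial_\xi\Lambda}{\Lambda}\right),
\]
the last factor has negative imaginary part, by \eqref{eq:logder} applied to $\Lambda$. So the left side is stable. Letting $\alpha\to0$ shows that it is also stable for $\alpha=0$. At $\xi=0$ it equals
\[
\alpha\,\widehat{sF}+a_n\bigl(\nabla\,\widehat{sF}+2\,\widehat{\partial_sF}\bigr),
\]
which is the transform of $E_{n,\alpha}F$ by \eqref{eq:E}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hat}]
We have $\widehat{\cQ}_1=a_1$ and $\widehat{\cK}_1=\widehat{\cB}_1=1$. A polynomial of the form \eqref{eq:form} is even or odd in $s$. The theorem follows by induction from \eqref{eq:QK}, Theorem \ref{thm:recB} and Lemma \ref{lem:step}.
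\end{proof}

\section{The Zeros along a Line}\label{sec:zeros}

In this section, we pass from Theorem \ref{thm:hat} to the results of the introduction.

A sequence $(\lambda_r)_{r\ge0}$ is a {\it multiplier sequence} if $\sum\lambda_rf_rt^r$ is real-rooted whenever the real polynomial $\sum f_rt^r$ is. All our multiplier sequences are nonnegative. By the theorem of P\'olya and Schur \cite{PS}, a nonnegative sequence is a multiplier sequence if and only if either of the following equivalent conditions holds.
\begin{itemize}
\item[(i)] The polynomial $J_N(t)=\sum_r\binom Nr\lambda_rt^r$ is real-rooted for every $N$.
\item[(ii)] The series $\sum_r\lambda_rt^r/r!$ is a locally uniform limit, on $\mathbb C$, of real-rooted polynomials with nonnegative coefficients.
\end{itemize}
For a sequence of finite support, (ii) says that $\sum_r\lambda_rt^r/r!$ is real-rooted. Termwise products and termwise limits of multiplier sequences are multiplier sequences. Basic examples are $b^r$ and $1/(b)_r$ for $b>0$, where $(b)_r=b(b+1)\cdots(b+r-1)$. For the latter, $J_N(-t)$ is a multiple of the Laguerre polynomial $L_N^{(b-1)}(t)$.

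We need two lemmas. The first deals with the denominator of the binomial coefficient in \eqref{eq:FS}. As usual, $1/l!=0$ for a negative integer $l$.

\begin{lem}\label{lem:fact}
Let $j(r)$ and $k(r)$ be affine functions with integer coefficients. Suppose that the set $\{r\in\ZZ: j(r)\ge0,\ k(r)\ge0\}$ has a least element $r_0$, and that $r_0\ge0$. Then
\[
\lambda_r=\frac{r!}{j(r)!\,k(r)!}\qquad(r\ge0)
\]
is a multiplier sequence.
\end{lem}

\begin{proof}
Condition (ii) is preserved under multiplication by $t^{r_0}$, so we may assume that $r_0=0$. For integers $l\ge0$ and $q\ge1$,
\[
(l+qr)!=l!\,q^{qr}\prod_{e=1}^q\Bigl(\frac{l+e}{q}\Bigr)_r .
\]
Hence $1/(l+qr)!$ is a multiplier sequence. If $l<q$, one factor in the product is $(1)_r=r!$, and so $r!/(l+qr)!$ is a multiplier sequence as well.

One of $j(-1)$ and $k(-1)$ is negative, say $j(-1)$. Then $j(r)=l+qr$ with $0\le l<q$, and $r!/j(r)!$ is a multiplier sequence. It remains to treat $1/k(r)!$. This is immediate if the slope of $k$ is nonnegative. Otherwise, write $k(r)=l'+q'(R-r)$ with $0\le l'<q'$ and $R\ge0$. The reversal of the polynomial $\sum_{r=0}^Rt^r/(r!\,k(r)!)$ is
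\[
\frac1{R!}\sum_{r=0}^R\binom Rr\frac{r!}{(l'+q'r)!}\,t^r,
\]
which is real-rooted by (i). So $1/k(r)!$ is a multiplier sequence by (ii).
\end{proof}

The second lemma is needed for lines with $|p|\ge2$. We make no claim of priority for it. The induction is modeled on the argument of Heilmann and Lieb \cite{HL} for matching polynomials, and the case $p=2$ follows from their theorem for a weighted complete graph.

\begin{lem}\label{lem:sub}
Let $(\lambda_h)_{h\ge0}$ be a nonnegative multiplier sequence, and let $h_0,p\ge0$ be integers. Then $(\lambda_{h_0+pr})_{r\ge0}$ is a multiplier sequence.
\end{lem}

\begin{proof}
The case $p=0$ is trivial, so let $p\ge1$. Let $\cN$ be the set of polynomials with positive leading coefficient and only negative real zeros, including the positive constants. For a polynomial $g(u)$, put
\[
Tg=\sum_{r\ge0}g^{(pr)}(0)\,\frac{t^r}{r!}.
\]
It suffices to prove that $T$ maps $\cN$ into $\cN$. Indeed, for $\eta>0$, the polynomial $g(u)=J_N((u+\eta)/N)$ and its derivatives lie in $\cN\cup\{0\}$. Applying $T$ to $g^{(h_0)}$ then shows that $\bigl(g^{(h_0+pr)}(0)\bigr)_{r\ge0}$ is a multiplier sequence. This sequence tends termwise to $(\lambda_{h_0+pr})$ as $\eta\to0$ and then $N\to\infty$.

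Comparing coefficients gives
\begin{equation}\label{eq:T}
\frac{d}{dt}\,Tg=T\bigl(g^{(p)}\bigr),\qquad T(ug)=pt\,T\bigl(g^{(p-1)}\bigr).
\end{equation}
We prove the following three statements for $g\in\cN$, by induction on the degree of $g$:
\[
\text{(a) }Tg\in\cN;\qquad
\text{(b) }\im\frac{T(g')}{Tg}\le0\text{ on }\HH;\qquad
\text{(c) }\im\frac{T(ug)}{Tg}\ge0\text{ on }\HH.
\]
They are clear when $g$ is constant. Otherwise, let $-b_1,-b_2,\ldots$ be the zeros of $g$, listed with multiplicity, and put $g_l=g/(u+b_l)$. By (a) and (c) for $g_l$, the function
\[
\frac{Tg}{Tg_l}=b_l+\frac{T(ug_l)}{Tg_l}
\]
is holomorphic on $\HH$ and has nonnegative imaginary part. It is not identically zero, so by the open mapping theorem it has no zero in $\HH$. Since $Tg$ has positive coefficients, this proves (a). Moreover, $\im(Tg_l/Tg)\le0$ on $\HH$. As $g'=\sum_lg_l$, summing over $l$ proves (b).

If $\deg g<p$, then $Tg$ is a positive constant and $T(g^{(p-1)})$ is a nonnegative constant, so (c) follows from \eqref{eq:T}. Suppose that $\deg g\ge p$. For $0\le h\le p$, the polynomial $A_h=T(g^{(h)})$ lies in $\cN$ by (a). Define
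\[
\theta_h(t)=\sum_b\Arg(t+b),
\]
where $-b$ runs over the zeros of $A_h$. This is a continuous argument of $A_h$ on $\HH$, and it tends to $0$ as $t\to1$.

Observe that if $\psi$ is a continuous real function on $\HH$ with $\sin\psi\ge0$, and $\psi(t)\to0$ as $t\to1$, then $0\le\psi\le\pi$, because $\HH$ is connected. By (b) for $g,g',\ldots,g^{(p-1)}$, this applies to each $\theta_h-\theta_{h+1}$. Therefore
\[
\theta_0\ge\theta_1\ge\cdots\ge\theta_p.
\]
By \eqref{eq:T}, we have $A_p=A_0'$. So $tA_p/A_0=\sum_bt/(t+b)$, summed over the zeros $-b$ of $A_0$, has positive imaginary part on $\HH$. The observation thus applies to $\Arg t+\theta_p-\theta_0$ as well, and we obtain
\[
0\le\Arg t+\theta_p-\theta_0\le\Arg t+\theta_{p-1}-\theta_0\le\Arg t<\pi .
\]
Since $\Arg t+\theta_{p-1}-\theta_0$ is an argument of $ptA_{p-1}/A_0=T(ug)/Tg$, this proves (c).
\end{proof}

We can now treat any polynomial $F$ of the form \eqref{eq:form} whose transform is stable. Write $m=2M+\varepsilon$ with $\varepsilon\in\{0,1\}$, so that
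\begin{equation}\label{eq:Fhat}
\widehat F=\sum_{h=0}^M\frac{(2h+\varepsilon)!}{h!}\,u^h\sum_{|S|=M-h}\gamma(S)\,a^S.
\end{equation}
Let $N(S,j)$ be the coefficient of $a^Sy^jw^{m-2|S|-j}$ in $F$ after the substitution $s=y+w$, and let $N(i,j)=\sum_{|S|=i}N(S,j)$ for $i,j\in\ZZ$. If $|S|=M-h$ with $h\ge0$, then
\begin{equation}\label{eq:N}
N(S,j)=\frac{(2h+\varepsilon)!\,\gamma(S)}{j!\,k!},\qquad k=2h+\varepsilon-j.
\end{equation}
Note that the inequalities $j\ge0$ and $k\ge0$ force $h\ge0$.

\begin{thm}\label{thm:general}
Let $F$ be of the form \eqref{eq:form}, and suppose that $\widehat F$ is stable.
\begin{itemize}
\item[\rm(1)] For all integers $i,j,p,q$ with $(p,q)\ne(0,0)$, the Laurent polynomial
$\sum_{r\in\ZZ}N(i+pr,j+qr)\,t^r$ is real-rooted.
\item[\rm(2)] For all integers $c$ and $d$, the polynomial $\sum_SN(S,d-c|S|)\,a^S$ is stable.
\end{itemize}
\end{thm}

\begin{proof}
(1) Setting every $a_v=1$ in \eqref{eq:Fhat} gives a real-rooted polynomial $\sum_h\mu_hu^h/h!$, where
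\[
\mu_h=(2h+\varepsilon)!\sum_{|S|=M-h}\gamma(S)\qquad(h\ge0).
\]
Hence $(\mu_h)$ is a multiplier sequence. Along the given line, put
\[
h(r)=M-i-pr,\qquad j(r)=j+qr,\qquad k(r)=2h(r)+\varepsilon-j(r).
\]
Replacing $r$ by $-r$ if necessary, we may assume that $p\le0$. The slopes of $j(r)$ and $k(r)$ have sum $-2p\ge0$ and are not both zero, so one of them is positive. Thus the set of $r$ with $j(r)\ge0$ and $k(r)\ge0$ is bounded below. If it is empty, the Laurent polynomial is zero. Otherwise, translate $r$ so that its least element is $0$. Then $h(0)\ge0$, and by \eqref{eq:N} the Laurent polynomial equals, up to a power of $t$,
\[
\sum_{r\ge0}\mu_{h(0)+|p|r}\cdot\frac{r!}{j(r)!\,k(r)!}\cdot\frac{t^r}{r!}.
\]
The first two factors are multiplier sequences, by Lemmas \ref{lem:sub} and \ref{lem:fact}. Their product is a multiplier sequence of finite support, so the sum is real-rooted by (ii).

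(2) Put $j(h)=d-c(M-h)$ and $k(h)=2h+\varepsilon-j(h)$. If these are never both nonnegative, the polynomial is zero. Otherwise, Lemma \ref{lem:fact} shows that $\lambda_h=h!/(j(h)!\,k(h)!)$ is a multiplier sequence. Consider the linear map
\[
\Phi\colon\ a^Su^h\longmapsto\lambda_h\,a^Su^h\qquad(S\subseteq[n],\ 0\le h\le M).
\]
By a theorem of Borcea and Br\"and\'en \cite[Theorem 1.1]{BB}, a linear map on this space preserves stability if its value on $(u+u')^M\prod_v(a_v+a_v')$ is stable in all the variables, primed and unprimed. For $\Phi$, this value is
\[
(u')^MJ_M(u/u')\prod_{v=1}^n(a_v+a_v').
\]
By (i), it is zero or a product of linear forms with nonnegative coefficients, so it is stable. Hence $\Phi(\widehat F)$ is stable. By \eqref{eq:Fhat} and \eqref{eq:N}, its value at $u=1$ is the polynomial in (2).
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:lines}, \ref{thm:stable} and \ref{thm:B}]
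By Theorem \ref{thm:hat}, we may apply Theorem \ref{thm:general} to $\cQ_n$, $\cK_n$ and $\cB_n$. For $F=\cQ_n$, we have $N(i,j)=Q_n(i,j)$, and part (1) is Theorem \ref{thm:lines}. For $F=\cK_n$, the number $N(S,j)$ counts the permutations with pinnacle set $S$ and $|S|+j$ descents. Part (2), with $c+1$ in place of $c$, is then Theorem \ref{thm:stable}. For $F=\cB_n$, the number $N(S,j)$ counts the signed permutations with $\Ext(\sigma)=S$ and $\des_B(\sigma)=|S|+j$, and the two parts give Theorem \ref{thm:B} in the same way.
\end{proof}

Theorem \ref{thm:hat} also contains the earlier results. Apply the map $\Phi$ to $\widehat{\cK}_n$ with the multiplier sequence $\lambda_h=h!/(2h+\varepsilon)!$ of Lemma \ref{lem:fact}, and set $u=4$. The result is $2^{-\varepsilon}\sum_\pi a^{\Pin(\pi)}$. This gives Theorem \ref{thm:Al}, and setting every $a_v=t$ gives Theorem \ref{thm:WS}.

Finally, we show that the symmetry between $y$ and $w$ cannot be dispensed with. Following \cite{Fu}, let $P_n(i,j)$ be the number of permutations of $[n]$ with $i$ exterior peaks and $j$ proper double descents, that is, $j$ decreasing factors of length three. This is the coefficient of $x^iy^j$ in $\cP_n$ at $a_v=x$ and $w=1$. Put $f_n=\sum_jP_n(1,j)y^j$. Theorem \ref{thm:rec} gives $f_1=0$ and $f_{n+1}=(y+2)f_n+n$, whence
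\[
f_n=\frac{\zeta^n-n\zeta+n-1}{(\zeta-1)^2},\qquad\zeta=y+2.
\]
By Rolle's theorem, the numerator has at most three real zeros, counted with multiplicity. So $f_n$ has at most one, and the line $i=1$ of $P_n(i,j)$ is not real-rooted for any $n\ge4$.

The analogue of Theorem \ref{thm:stable} fails too. We have
\[
\cP_4=w^4+a_2w^2+a_3(yw+3w^2)+a_4(y^2+5yw+7w^2)+a_2a_4+4a_3a_4,
\]
so the eleven permutations of $[4]$ with two descents give $a_3+5a_4+a_2a_4+4a_3a_4$. The events $2\in\Ext(\pi)$ and $4\in\Ext(\pi)$ have probabilities $1/11$ and $10/11$, and the first implies the second. They are positively correlated, so this polynomial is not stable. These examples do not decide whether the array $P_n(i,j)$ is real-rooted along all lines on which $i$ varies, and we leave that question open.

\end{document}
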